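# Which Proper Scores Reward Diversity in Batch Active Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch active learning methods usually impose diversity by design. It has been argued that diversity should instead follow from maximizing the expected gain in a proper score. We determine exactly when it does. Say that a score rewards diversity if labeling two points once each is never worse than both ways of labeling one of them twice. We prove that, on a finite ensemble, this holds if and only if the entropy of the score is, up to an affine term, a nonnegative mixture of weighted geometric means of the posterior probabilities. We call these Hellinger scores, and for them we derive $k$-means batch selection from the objective. The class excludes BALD and, whenever predicted probabilities are positive, every nontrivial Bayesian Estimate of Mean Proper Scores (BEMPS) objective. In the worst case, a diverse batch retains exactly a $1-1/e$ fraction of the gain of a repetitive batch under BALD, and nothing under BEMPS. The same class marks a computational boundary. As individual labels become less informative, local search for a Hellinger score becomes optimal, while for every other score it is NP-hard to come within a fixed constant of the optimum.

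## I. Introduction

Expert labels are expensive, and so is retraining a classifier. Active learning (AL) therefore usually requests labels in batches. The individually most useful points often resemble one another, so successful methods add a mechanism that spreads the batch out, such as covering or clustering [2]–[4].

Tan, Du and Buntine [1] proposed BEMPS, which values a label by the expected improvement of a strictly proper score on future predictions. Their batches come from a $k$-means heuristic. They point out, however, that their objective is already defined for whole batches, and they argue that diversity ought to be a consequence of such an objective. They leave the derivation open.

The derivation must depend on the score. Take two equally likely hypotheses. A point $x$ is labeled positive with probability $1/2$ under the first and never under the second, and a point $x'$ behaves in the opposite way. Measure the remaining uncertainty by the Brier cost $p_1p_2$. Labeling both points leaves expected cost $1/8$, whereas labeling either one twice leaves $1/10$. Thus the diverse batch is the worst of the three. Under the cost $\sqrt{p_1p_2}$, the three batches tie.

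We identify all the scores for which such a reversal is impossible. Our contributions are as follows.

1. **A characterization of diversity.** One inequality for batches of size two forces the score to be a Hellinger score (Theorem III.2). The same class results if only binary labels are allowed, or if clustering is required never to hurt. Within this class, the benefit of clustering is bounded above and below in terms of $k$-means objectives (Proposition III.4).
2. **The exact price of diversity.** For batches of $k$ points, the worst ratio of diverse to repetitive gain is $1-(1-1/k)^k$ for BALD and $0$ for BEMPS (Theorem IV.1).
3. **A complexity dichotomy.** Suppose each label is informative with probability at most $\eta$. For Hellinger scores, every local optimum attains a $(1-\eta)^2$ fraction of the optimal gain. For every other score, multi-task batch selection has an NP-hardness gap that does not shrink with $\eta$ (Theorem V.1). For BALD, the optimal approximation ratio is $1-1/e$ at every $\eta$ (Theorem V.3).

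## II. Related Work

**Uncertainty-based methods:** BEMPS belongs to the family of expected loss reduction methods [5], [6], [9], [10]. BALD and BatchBALD [7], [8] instead reduce the entropy of the parameters. For linear regression, the approximation ratio of greedy selection is studied in [12]. Parity constructions show that labels can be useless separately and useful together [11], [15]. Our example in Theorem IV.1(2) is related to these.

**Diversity-based methods:** A common theoretical justification for diversity is diminishing returns. Mutual information with conditionally independent labels is submodular [13], so greedy selection attains $1-1/e$ of the optimum [14]. Improving this ratio is NP-hard when labels may be highly informative [13]. Chen and Waggoner [15] study diminishing returns for general proper scores and show that it can fail for the quadratic score. We show that diversity is strictly stronger than diminishing returns, and measure the difference exactly.

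**Concavity of the value of information:** Radner and Stiglitz [16] observed that the value of information need not be concave in its quantity. Mutual information is concave in the sampling rate of a single channel [18]. The closest work to ours is by Kireeva and Mourrat [17], who compare observing two channels with repeating one. For mutual information, they prove that mixing is better on average for Gaussian channels, and give Bernoulli counterexamples, including the pair $x,x'$ above. We answer their question for every continuous entropy and find the sharp constant for Shannon's.

**Hellinger transforms:** These are the classical multiplicative invariants of statistical experiments [19]. Their logarithms appear in characterizations of additive divergences [20]. We assume an inequality and no additivity, and use the representation theory of positive definite functions [21]–[23].

## III. Diversity from Mean Proper Scores

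We first define the batch objective and the Hellinger scores. We then prove the characterization and apply it to the scores used in practice.

### A. Expected Loss Reduction for a Batch

| Notation | Description |
|---|---|
| $\Theta=\{1,\dots,m\}$ | the ensemble of hypotheses, $m\ge2$ |
| $\Delta$, $e_\theta$ | the simplex of distributions on $\Theta$, and its vertices |
| $\pi$ | the current posterior, with all $\pi_\theta>0$ |
| $\ell_{x,y}$ | the likelihood vector $(p(y\mid\theta,x))_{\theta\in\Theta}$ |
| $S+T$, $kS$ | the multiset union of two batches, and $k$ copies of a batch |
| $R(S)$, $V(S)$ | the expected remaining cost and the expected gain of $S$ |

A *cost* is a continuous concave function $Q:\Delta\to[0,\infty)$ that vanishes at the vertices. Costs are the continuous entropies of proper scores [24], normalized by an affine term that affects no comparison between batches. BALD uses Shannon entropy. BEMPS uses

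$$Q_G(p)=\mathbb E_{x'}\Big[\sum_\theta p_\theta\, G(f_\theta(x'))-G\Big(\sum_\theta p_\theta f_\theta(x')\Big)\Big].\tag{1}$$

Here $f_\theta(x')$ is the label distribution predicted by $\theta$, the expectation is over a finite estimation pool, and $G$ is the convex function of the score. CoreMSE has $G(q)=\sum_y q_y^2$ and CoreLog has $G(q)=\sum_y q_y\log q_y$. Classification error corresponds to $G(q)=\max_y q_y$.

We extend $Q$ to $[0,\infty)^m$ by $Q(t p)=tQ(p)$ for $t\ge0$. The extension is continuous and vanishes on the coordinate axes. With $M=\max_\Delta Q$, it satisfies $0\le Q(\ell)\le M\|\ell\|_1$.

A *point* $x$ is any finite family of nonnegative vectors $\ell_{x,y}$ that sum to the all-ones vector $\mathbf 1$. A batch is a multiset of points, whose labels are independent given $\theta$. Repeated copies can be thought of as distinct inputs on which the ensemble makes the same predictions. With products of vectors taken coordinatewise,

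$$R(S)=\sum_{(y_x)_{x\in S}}Q\Big(\pi\prod_{x\in S}\ell_{x,y_x}\Big),\qquad V(S)=Q(\pi)-R(S).\tag{2}$$

Thus $V$ is the batch form of the acquisition function $\Delta Q$ of [1]. Concavity implies that additional information never increases $R$. A label is *blank* if it is independent of $\theta$. We write $z$ for the point whose label reveals $\theta$, so that $R(S+z)=0$.

The expected cost is unchanged when an observation is replaced by a sufficient statistic. It is also continuous when the law of a countably valued observation converges in total variation under each $\theta$. The latter follows from the continuity of $Q$, the bound $Q(\ell)\le M\|\ell\|_1$, and dominated convergence.

### B. Hellinger Scores

For $\alpha\in\Delta$ let $p^\alpha=\prod_\theta p_\theta^{\alpha_\theta}$, with $0^0=1$. We call $Q$ a *Hellinger cost*, and its score a Hellinger score, if

$$Q(p)=\int_\Delta p^\alpha\,\mu(d\alpha)\tag{3}$$

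for a finite nonnegative measure $\mu$ with no mass at the vertices. Every such function is a cost. The simplest example is $\sqrt{p_1p_2}$, familiar from boosting and decision trees [25].

The Hellinger transform of a point is $\rho_x(\alpha)=\sum_y\ell_{x,y}^\alpha$. It lies in $[0,1]$ by the inequality of arithmetic and geometric means (AM–GM). Setting $\nu(d\alpha)=\pi^\alpha\mu(d\alpha)$, we obtain from (2)

$$R(S)=\int\prod_{x\in S}\rho_x(\alpha)\,\nu(d\alpha).\tag{4}$$

### C. The Scores that Reward Diversity

For two points, define

$$\gamma(x,x')=2R(x+x')-R(2x)-R(2x').$$

We use the following theorem of Widder and Devinatz [21], [22]; see also [23, Ch. 6]. *If $g:\mathbb R^m\to\mathbb R$ is continuous and $\sum_{i,j}c_ic_jg(u_i+u_j)\ge0$ for all finite families of reals $c_i$ and vectors $u_i$, then $g(u)=\int e^{\langle\alpha,u\rangle}\mu(d\alpha)$ for a nonnegative measure $\mu$ on $\mathbb R^m$.*

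**Lemma III.1 (Rigidity).** *If $\gamma(x,x')\le0$ for all points $x,x'$, then $Q$ is a Hellinger cost.*

*Proof.* Take positive vectors $\ell_1,\dots,\ell_n$, reals $c_1,\dots,c_n$, and a small $\varepsilon>0$. Give $x$ one label for each $i$ with $c_i>0$, with likelihood vector $\varepsilon c_i\pi^{-1/2}\ell_i$. Add $m$ further labels whose vectors are multiples of $e_1,\dots,e_m$, chosen so that all the vectors sum to $\mathbf 1$. Define $x'$ in the same way from the indices with $c_i<0$, using $|c_i|$.

Any outcome containing an added label contributes zero to (2). Homogeneity therefore gives

$$0\le-\gamma(x,x')=\varepsilon^2\sum_{i,j}c_ic_j\,Q(\ell_i\ell_j).$$

The quoted theorem applies to $g(u)=Q(e^{u_1},\dots,e^{u_m})$. The resulting measure $\mu$ is finite, with total mass $g(0)$.

For every $u$ and $t>0$, the bound $Q(\ell)\le M\|\ell\|_1$ gives

$$\int e^{t(\langle\alpha,u\rangle-\max_\theta u_\theta)}\mu(d\alpha)\le Mm.$$

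Letting $t\to\infty$ shows that $\langle\alpha,u\rangle\le\max_\theta u_\theta$ for $\mu$-almost every $\alpha$. The choices $u=\pm\mathbf 1$ and $u=-e_\theta$ show that $\mu$ is supported on $\Delta$.

Hence (3) holds for positive $p$, and it extends to the boundary by dominated convergence. Finally, $\mu(\{e_\theta\})=Q(e_\theta)=0$. ∎

**Theorem III.2 (Characterization of diversity).** *For any cost $Q$ and any fixed $\pi$, the following are equivalent.*

- *(a) For all points $x,x'$, we have $R(x+x')\le\max\{R(2x),R(2x')\}$.*
- *(b) For all batches $S,T$ of equal size consisting of points with binary labels, we have $R(S+T)\le\max\{R(2S),R(2T)\}$.*
- *(c) Whenever a pool is partitioned into $B$ clusters of equal size, drawing one uniform point from each cluster has expected cost no larger than drawing $B$ independent uniform points from the pool.*
- *(d) $Q$ is a Hellinger cost.*

*When these hold, $V$ has diminishing returns, and all batches $S_1,\dots,S_k$ satisfy*

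$$R(S_1+\dots+S_k)\le\prod_{i=1}^kR(kS_i)^{1/k}.\tag{5}$$

*Proof.* Assume (d). Hölder's inequality applied to (4) gives (5), and hence (a) and (b). Let $\bar\rho_c$ and $\bar\rho$ be the averages of $\rho_x$ over cluster $c$ and over the pool. The two expected costs in (c) are $\int\prod_c\bar\rho_c\,d\nu$ and $\int\bar\rho^B d\nu$, so (c) follows from AM–GM. The marginal gain

$$V(S+x)-V(S)=\int(1-\rho_x)\prod_{w\in S}\rho_w\,d\nu$$

is nonincreasing in $S$, which is the property of diminishing returns.

For the converses, Lemma III.1 shows that it suffices to prove $\gamma(x,x')\le0$. We use an elementary fact about nonnegative numbers:

$$r\le\max\{\lambda a,\ b/\lambda\}\ \text{ for all }\lambda>0\quad\Longrightarrow\quad r\le\sqrt{ab}\le\tfrac12(a+b).\tag{6}$$

*Assume (c).* The pool $\{x,x'\}$ with $B=2$ gives $\gamma(x,x')\le0$ directly.

*Assume (a).* For $s\in(0,1]$, let $x_s$ behave as $x$ with probability $s$ and as $z$ otherwise, reporting which case occurred. Applying (a) to $x_s$ and $x'_t$ gives

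$$st\,R(x+x')\le\max\{s^2R(2x),\ t^2R(2x')\}.$$

The ratio $s/t$ is arbitrary, so (6) gives $\gamma(x,x')\le0$.

*Assume (b).* Let $u(s,t)$ be the expected cost after observing independent Poisson numbers of labels of $x$ and $x'$, with means $s$ and $t$:

$$u(s,t)=e^{-s-t}\sum_{i,j\ge0}\frac{s^it^j}{i!\,j!}R(ix+jx').$$

Expanding to second order gives, uniformly in $|d|\le1$ as $\tau\to0$,

$$u(\tau+\tau d,\tau-\tau d)+u(\tau-\tau d,\tau+\tau d)=2u(\tau,\tau)-\gamma(x,x')\tau^2d^2+O(\tau^3).\tag{7}$$

We simulate these observations with binary labels. For a point $w$ and a rate $s$, let the batch $P_N(w,s)$ contain, for each label $y$ of $w$, exactly $N$ binary points with success probability $s\,p(y\mid\theta,w)/N$. The success counts, one for each $y$, are sufficient for $\theta$. As $N\to\infty$, they converge in total variation to independent Poisson variables with means $s\,p(y\mid\theta,w)$. This is the law of the label counts in a Poisson$(s)$ sample from $w$, and those counts are also sufficient. Likewise, $2P_N(w,s)$ simulates a Poisson$(2s)$ sample.

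For $s,t\ge0$, apply (b) to

$$S=P_N(x,\tau)+P_N(z,s),\qquad T=P_N(x',\tau)+P_N(z,t),$$

padded to equal size with blank points. A Poisson$(s)$ sample from $z$ multiplies the expected cost by $e^{-s}$. Letting $N\to\infty$ yields

$$e^{-s-t}u(\tau,\tau)\le\max\{e^{-2s}u(2\tau,0),\ e^{-2t}u(0,2\tau)\}.$$

By (6), $2u(\tau,\tau)\le u(2\tau,0)+u(0,2\tau)$. Taking $d=1$ and $\tau\to0$ in (7) gives $\gamma(x,x')\le0$. ∎

Condition (d) does not involve $\pi$. A score that violates diversity at one posterior therefore violates it at every posterior with full support. By continuity, the offending points can be given strictly positive rational label probabilities.

### D. Scoring Functions: CoreMSE, CoreLog and BALD

**Corollary III.3 (Standard scores).** *Conditions (a)–(d) all fail for Shannon entropy and for every nonzero Lipschitz cost. In particular, they fail for every strictly proper BEMPS objective on every ensemble whose predictions on the estimation pool are positive and not all identical.*

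*Proof.* Let $Q$ be a nonzero Hellinger cost. For some $\theta$, the set $\{\alpha:\alpha_\theta\ge1/m\}$ has positive $\mu$-measure. Put $p_t=(1-t)e_\theta+t\mathbf 1/m$. On this set,

$$p_t^\alpha\ge t^{1-\alpha_\theta}/m\ge t^{1-1/m}/m.$$

Thus $Q(p_t)=\Omega(t^{1-1/m})$ as $t\to0$. A Lipschitz cost has $Q(p_t)=O(t)$, and Shannon entropy has $Q(p_t)=O(t\log(1/t))$, so neither is a Hellinger cost.

A convex $G$ is Lipschitz on compact sets of positive distributions, so (1) is Lipschitz. It is nonzero when $G$ is strictly convex and two members disagree. ∎

Thus no choice of $G$ guarantees diversity for a softmax ensemble. The guarantee becomes available when the score is placed on the hypotheses themselves, as in (3).

### E. Understanding Clustering

For Hellinger costs, the objective supplies both an embedding of the points and a clustering criterion.

**Proposition III.4 (Derivation of $k$-means).** *Let $Q$ be a Hellinger cost and $B\ge2$. In the setting of Theorem III.2(c), let $A$ be the reduction in expected cost due to clustering, and put $b=\sum_c(\bar\rho_c-\bar\rho)^2$. Then*

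$$\int\frac{\bar\rho^{B}}{2+B(1-\bar\rho)}\,b\,d\nu\ \le\ A\ \le\ \int\bar\rho^{B-2}\,b\,d\nu.$$

*Each bound is maximized by an optimal equal-size $k$-means clustering of the vectors $\rho_x$ in the corresponding weighted $L^2$ norm.*

*Proof.* We have $A=\int(\bar\rho^B-\prod_c\bar\rho_c)\,d\nu$. Fix $\alpha$ with $\bar\rho>0$, since otherwise all the integrands vanish.

The second derivative of $\log$ is at most $-1$ on $(0,1]$, so $\prod_c\bar\rho_c\le\bar\rho^Be^{-b/2}$. The lower bound follows from $1-e^{-b/2}\ge b/(2+b)$ and $b\le B\bar\rho(1-\bar\rho)$.

For the upper bound, put $\delta_c=\bar\rho_c/\bar\rho-1$, so that $\sum_c\delta_c=0$. We need $\prod_c(1+\delta_c)\ge1-\sum_c\delta_c^2$. This is trivial if $\sum_c\delta_c^2\ge1$. Otherwise, multiply the inequalities $1+\delta_c\ge e^{\delta_c}(1-\delta_c^2)$.

Finally, neither weight depends on the partition. If the clusters have size $n$, then

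$$nb=\sum_x(\rho_x-\bar\rho)^2-\sum_c\sum_{x\in c}(\rho_x-\bar\rho_c)^2.$$

The first sum is fixed, and the weighted integral of the second is the $k$-means objective. ∎

### F. A Hellinger Counterpart of CoreMSE

Let $D_{\theta\theta'}=\mathbb E_{x'}\|f_\theta(x')-f_{\theta'}(x')\|_2^2$. The variance identity rewrites the CoreMSE cost as the first expression below. We define *CoreHel* by the second:

$$Q_{\rm MSE}(p)=\sum_{\theta<\theta'}D_{\theta\theta'}\,p_\theta p_{\theta'},\qquad Q_{\rm Hel}(p)=\sum_{\theta<\theta'}D_{\theta\theta'}\sqrt{p_\theta p_{\theta'}}.$$

CoreHel is a Hellinger cost. It combines the Bhattacharyya bound [26] with weights on pairs of hypotheses, as in [27]. Given the transforms, (4) evaluates a batch of size $B$ in $O(m^2B)$ operations, without summing over label configurations.

**Proposition III.5 (Small ensembles).** *For uniform $\pi$, every batch satisfies $2R_{\rm MSE}(S)\le R_{\rm Hel}(S)$ and $R_{\rm Hel}(2S)\le mR_{\rm MSE}(S)$. Consequently,*

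$$R_{\rm MSE}(2S_1+\dots+2S_k)\le\frac m2\prod_{i=1}^kR_{\rm MSE}(kS_i)^{1/k}.$$

*Proof.* The first inequality follows from $\sqrt{p_\theta p_{\theta'}}\le1/2$. For the second, let $P_\theta$ be the law of the labels of $S$ under $\theta$, and let $\bar P$ be the average of these laws. The pair $\theta,\theta'$ contributes

$$D_{\theta\theta'}m^{-1}\Big(\sum_y\sqrt{P_\theta P_{\theta'}}\Big)^2\ \text{ to }R_{\rm Hel}(2S),\qquad D_{\theta\theta'}m^{-2}\sum_y\frac{P_\theta P_{\theta'}}{\bar P}\ \text{ to }R_{\rm MSE}(S).$$

Cauchy–Schwarz compares the two. Combining both inequalities with (5) proves the last claim. ∎

For the five-member ensembles of [1], CoreMSE therefore satisfies (5) after doubling the batch and allowing a factor of $2.5$.

## IV. The Price of Diversity

We now compare the diverse batch $x_1+\dots+x_k$ with the repetitive batches $kx_i$. For Hellinger costs, (5) and AM–GM show that its gain is at least their average gain.

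**Theorem IV.1 (Sharp worst-case ratios).** *Let $k\ge2$.*

1. *If $V$ has diminishing returns, as it does for BALD, then*
$$V(x_1+\dots+x_k)\ge\big(1-(1-1/k)^k\big)\,\frac1k\sum_iV(kx_i).$$
*For BALD over finite ensembles, the constant is best possible, even when all the $V(kx_i)$ are equal.*
2. *For every strictly proper score, there is a BEMPS instance with positive probabilities and binary points $x_i$ such that $V(x_1+\dots+x_k)=0<V(kx_i)$ for all $i$.*

*Proof.* (1) The lower bound follows the argument of [14]. Monotonicity and diminishing returns give

$$V(kx)\le V(S)+k\,[V(S+x)-V(S)].$$

Order the $k$ points randomly, and let $v_j$ be the expected gain of the first $j$. Apply the inequality with $S$ the first $j$ points and $x$ the next one, which is uniformly distributed. Writing $\bar v$ for the average of the $V(kx_i)$, we obtain $\bar v-v_{j+1}\le(1-1/k)(\bar v-v_j)$. Iterating from $v_0=0$ proves the bound.

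For sharpness, let $\theta$ be a uniformly random tensor in $(\mathbb F_q^D)^{\otimes k}$. A *random slice along axis $i$* consists of a uniform vector $v\in\mathbb F_q^D$ together with the contraction of $\theta$ with $v$ along that axis.

Suppose the vectors observed along axis $i$ span a subspace $W_i$ of dimension $d_i$. The quotient of the dual space by the observed linear functionals is $\bigotimes_i(\mathbb F_q^D/W_i)$. The posterior is uniform on an affine space of that dimension, so the fraction of entropy remaining is

$$\prod_i(1-d_i/D).\tag{8}$$

Take $D=k$, let $x_i$ return a random slice along axis $i$, and let $q\to\infty$. With probability tending to one, any prescribed $k$ or fewer sampled vectors are linearly independent. Thus $V(kx_i)/Q(\pi)\to1$, while $V(x_1+\dots+x_k)/Q(\pi)\to1-(1-1/k)^k$. The $V(kx_i)$ are equal by symmetry.

(2) Give mass $1/2$ to a hypothesis $\theta_0$, and spread the rest uniformly over hypotheses $r\in\{-1,1\}^k$. The point $x_i$ has success probability $1/2$ under $\theta_0$ and $1/2+r_i/4$ under $r$. Use one estimation point, with one positive label distribution under $\theta_0$ and a different one under all the $r$.

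By strict convexity of $G$, a batch has positive gain exactly when its labels are not independent of the event $\{\theta=\theta_0\}$. The labels of $x_1+\dots+x_k$ are independent fair bits both on this event and on its complement. Two labels of the same $x_i$ agree with probability $1/2$ on the event and $5/8$ on its complement. ∎

## V. Complexity of Batch Selection

### A. Weak Labels

Highly informative labels can encode covering problems, which are hard for reasons unrelated to the score. We therefore consider *$\eta$-weak* points, where $0<\eta<1$, defined by

$$\sum_y\min_\theta p(y\mid\theta,x)\ge1-\eta.$$

For binary labels, this says that the predictions of any two hypotheses differ by at most $\eta$.

Fix $Q$ and $\pi$. An instance of *multi-task batch selection* consists of $J$ tasks, a pool and a budget $B$. Each task has its own hypothesis, drawn independently from $\pi$. Each pool point returns one $\eta$-weak label per task. The law of that label is rational and depends only on the hypothesis of the task, and all labels are conditionally independent.

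In this section, $R$ and $V$ denote averages over the tasks. We seek a $B$-element subset of the pool maximizing $V$, and write $V^*$ for the optimum. A *swap* replaces one selected point by an unselected one, as in the exchange algorithms of optimal design [28].

### B. The Dichotomy

**Theorem V.1 (Diversity and tractability).**

1. *Suppose $Q$ is a Hellinger cost. Every batch that no swap improves satisfies $V\ge(1-\eta)^2V^*$. For each fixed $\varepsilon>0$, a batch with $V\ge(1-\eta)^2V^*-\varepsilon$ can be found in polynomial time.*
2. *Otherwise, there is $c=c(Q,\pi)>0$ such that, for every $\eta$, it is NP-hard to find a batch with $V\ge V^*-c$.*

Since $V^*\le Q(\pi)$, the error in the first case can be made arbitrarily small as $\eta\to0$. Unless $\mathrm P=\mathrm{NP}$, this is possible exactly for the scores that reward diversity.

*Proof of (1).* Formula (4) remains valid when integration includes averaging over the tasks. Weakness gives $\rho_x\ge1-\eta$. Put $a_x=-\log\rho_x$. Since $\rho_xa_x\le1-\rho_x\le a_x$,

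$$\frac{\rho_{x'}}{\rho_x}-1=\frac{1-\rho_x}{\rho_x}-\frac{1-\rho_{x'}}{\rho_x}\le\frac{a_x}{1-\eta}-(1-\eta)a_{x'}.\tag{9}$$

Suppose no swap improves $S$ by more than $\zeta\ge0$, and let $S^*$ be optimal. Write $s=\sum_{x\in S}a_x$ and $s^*=\sum_{x\in S^*}a_x$. Match $S$ with $S^*$ by a bijection that fixes their common points. Each matched pair satisfies $\int e^{-s}(\rho_{x'}/\rho_x-1)\,d\nu\ge-\zeta$. Summing and using (9) gives

$$\int e^{-s}s^*\,d\nu\le(1-\eta)^{-2}\int e^{-s}s\,d\nu+\frac{B\zeta}{1-\eta}.$$

By convexity, $e^{-s}-e^{-s^*}\le e^{-s}(s^*-s)$. Also $se^{-s}\le1-e^{-s}$, whose integral is $V(S)$. Therefore

$$V^*-V(S)\le\big((1-\eta)^{-2}-1\big)V(S)+\frac{B\zeta}{1-\eta},$$

and so $V(S)\ge(1-\eta)^2V^*-B\zeta$. Taking $\zeta=0$ proves the first assertion.

For the algorithm, we first approximate $\mu$ by a finitely supported measure. Sample from the normalized measure $\mu$ and rescale the empirical measures. By the strong law, the resulting costs converge to $Q$ at every rational point of $[0,1]^m$. All these costs are coordinatewise nondecreasing and $Q$ is uniformly continuous, so the convergence is uniform. We may then perturb the atoms within their faces, and perturb their weights, to make $\nu$ rational.

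Fix such an approximation with uniform error at most $\varepsilon/8$. It changes every gain by at most $\varepsilon/4$, and (4) evaluates it in polynomial time to inverse-polynomial accuracy. Put $\zeta=\varepsilon/(2B)$ and compute the improvement of each swap to accuracy $\zeta/4$. Accept a swap whenever its computed improvement exceeds $\zeta/2$. The search stops after $O(B/\varepsilon)$ swaps, and the total additive error is at most $2(\varepsilon/4)+B\zeta=\varepsilon$. ∎

*Proof of (2).* By Lemma III.1 and continuity, there are rational points $x,x'$ with $\gamma=\gamma(x,x')>0$. In particular, $Q(\pi)>0$. Max-Cut is APX-hard on cubic graphs [29]. Thus, for some $\delta>0$, it is NP-hard to find a cut within $\delta n$ of the maximum in a cubic graph with $n$ vertices and edge set $E$.

*Construction.* We use a small rational $\tau$ and large integers $W,N$. For each vertex $v$, the pool contains $N$ points of type $v^+$ and $N$ of type $v^-$. The budget is $nN$. There are two kinds of task.

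- Each vertex $v$ has $W$ tasks. In these, a point of type $v^+$ or $v^-$ reveals the hypothesis with probability $1/N$.
- Each ordered pair $(v,w)$ of adjacent vertices has one task. In it, a point of type $v^+$ or $w^-$ returns a label of $x$ with probability $\tau/N$. A point of type $v^-$ or $w^+$ returns a label of $x'$ with probability $\tau/N$.

In every other case, the label is a fixed blank symbol. There are $J=(W+3)n$ tasks, and all points are $(1/N)$-weak.

Given a batch, let $a_v$ and $b_v$ be the selected fractions of types $v^+$ and $v^-$. Put $d_v=a_v+b_v-1$. The budget gives $\sum_vd_v=0$.

*Vertex tasks.* A task of $v$ has cost $Q(\pi)h(1+d_v)$, where $h(r)=(1-1/N)^{Nr}$. For $N\ge2$, we have $h''\ge e^{-4}$ on $[0,2]$. The total cost of these tasks is therefore at least

$$WQ(\pi)\Big(nh(1)+\tfrac12e^{-4}\sum_vd_v^2\Big),$$

with equality when every $d_v=0$.

*Edge tasks.* In task $(v,w)$, the numbers of labels of $x$ and $x'$ are independent binomial variables. By Le Cam's Poisson approximation, the cost of this task is within $4M\tau^2/N$ of

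$$u\big(\tau(a_v+b_w),\ \tau(b_v+a_w)\big),$$

where $u$ is the function in (7). Since $0\le R\le M$, both partial derivatives of $u$ are bounded by $M$ in absolute value. Each $b_v$ occurs in six tasks. Replacing every $b_v$ by $1-a_v$ therefore changes the total by at most $6M\tau\sum_v|d_v|$. After this replacement, (7) shows that the two tasks of an edge have total cost

$$2u(\tau,\tau)-\gamma\tau^2(a_v-a_w)^2+O(\tau^3).$$

*Total cost.* Completing the square gives

$$\tfrac12e^{-4}WQ(\pi)d_v^2-6M\tau|d_v|\ge-O(\tau^2/W).$$

Hence, for a number $C_0$ independent of the batch,

$$J\,R(S)\ge C_0-\gamma\tau^2\sum_{vw\in E}(a_v-a_w)^2-\beta n\tau^2,\qquad \beta=O(\tau+1/N+1/W).\tag{10}$$

The implied constant depends only on $Q,\pi,x,x'$. Selecting all the points of one type at each vertex, according to a maximum cut, gives

$$J\,R(S)\le C_0-\gamma\tau^2\,\mathrm{MaxCut}+\beta n\tau^2.\tag{11}$$

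*Recovering a cut.* For uniform $t\in[0,1]$, the cut $\{v:a_v>t\}$ has expected size $\sum_E|a_v-a_w|\ge\sum_E(a_v-a_w)^2$. We take the best threshold. If $V(S)\ge V^*-c$, then (10) and (11) show that this cut has size at least

$$\mathrm{MaxCut}-\frac{2\beta n}{\gamma}-\frac{c(W+3)n}{\gamma\tau^2}.$$

Choose $\tau,W,N_0$ so that $2\beta/\gamma\le\delta/2$ for all $N\ge N_0$. Set $c=\gamma\tau^2\delta/(2(W+3))$. The recovered cut is then within $\delta n$ of the maximum. The constant $c$ does not depend on $N$, so we may take $N\ge1/\eta$. ∎

### C. Consequences for BEMPS and BALD

When the ensemble is part of the input, the tasks can be merged into one.

**Corollary V.2 (A single ensemble).** *For every strictly proper score there is $c>0$ with the following property. For every $\eta$, it is NP-hard to maximize the batch BEMPS gain within $c$, given one explicitly listed, uniformly weighted ensemble and $\eta$-weak pool points with labels in a fixed finite alphabet.*

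*Proof.* Fix distinct positive label distributions $f_1,f_2$ at one estimation point. The resulting two-hypothesis cost $Q_G$ is not a Hellinger cost, by Corollary III.3. Take the instance constructed above for this cost and uniform $\pi$.

Form an ensemble with members $(j,s)$, for $j\le J$ and $s\in\{1,2\}$. Member $(j,s)$ predicts $f_s$ at the estimation point, and labels each pool point as hypothesis $s$ does in task $j$. If $j$ were disclosed, the expected BEMPS cost of a batch would equal its multi-task cost. Without disclosure, it is at least as large.

Let $L=\lceil\log_2J\rceil$. For each binary digit of $j$, add $NL$ points that each reveal the digit with probability $1/N$ and are otherwise blank. Increase the budget by $NL^2$. Selecting all the added points discloses $j$ except with probability at most $Le^{-L}$. The new optimal cost is thus at most the old one plus $o(1)$.

Conversely, any new batch becomes an old batch after deleting the added points and at most $NL^2$ original points. Each original point affects at most $W+6$ tasks. The multi-task cost of the result is therefore at most the BEMPS cost of the new batch plus $O(NL^2/J)=o(1)$. Hardness follows with half the constant of Theorem V.1. ∎

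In contrast, the swap guarantee of Theorem V.1(1) holds for CoreHel on ensembles of every size. For BALD, the constant of Theorem IV.1 is also the computational threshold.

**Theorem V.3 (The threshold for BALD).** *For every $\varepsilon>0$ there is $m$ with the following property. For Shannon entropy and uniform $\pi$ on $m$ hypotheses, and for every $\eta$, it is NP-hard to find a multi-task batch with $V\ge(1-1/e+\varepsilon)V^*$.*

Greedy selection attains $1-1/e$ [13], [14], so the threshold is tight.

*Proof.* Feige's reduction [30, Section 5] gives, for every $\varepsilon'>0$, a constant $F$ for which the following problem is NP-hard. The input is an integer $k$ and a set system in which each element belongs to at most $F$ sets. One must distinguish the case in which $k$ sets cover all the elements from the case in which any $k$ sets cover at most a $1-1/e+\varepsilon'$ fraction.

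Create one task per element, with hypothesis uniform in $(\mathbb F_2^D)^{\otimes F}$. Assign distinct axes to the sets containing that element. Give each set $N\ge D/\eta$ pool points, and use budget $kN$. In the task of each element of the set, such a point returns a random slice along the assigned axis with probability $D/N$. All other labels are blank.

Suppose a fraction $a_A$ of the points of set $A$ is selected. The number of slices along its axis has mean $a_AD\le D$ and variance at most $D$. The expected rank of $r$ uniform vectors in $\mathbb F_2^D$ is within $1$ of $\min(r,D)$. The expected rank along this axis, divided by $D$, is therefore within $2/\sqrt D$ of $a_A$.

Different axes are sampled independently. By (8), $V(S)/Q(\pi)$ is within $2F/\sqrt D$ of

$$\operatorname*{avg}_{\text{elements }i}\Big[1-\prod_{A\ni i}(1-a_A)\Big].\tag{12}$$

Since $\sum_Aa_A=k$, pipage rounding [31] shows that (12) is at most the largest fraction covered by $k$ sets. At integral points it equals the fraction covered. Choose $\varepsilon'$ small and $D$ large in terms of $\varepsilon$. Evaluating (12) on a $(1-1/e+\varepsilon)$-approximate batch then distinguishes the two cases. ∎

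## VI. Conclusion

Diversity follows from a mean proper score for all pools exactly when the score is a Hellinger score. These scores have diminishing returns, justify clustering, and admit nearly optimal local search when labels are weak. Every other score prefers repetition on some pool and has a computational gap that persists however weak the labels become.

The negative results concern worst-case pools, so they do not contradict the empirical benefits of diversity reported in [1]. Our characterization assumes a finite ensemble, a continuous cost and conditionally independent labels. The hardness reductions use finite label alphabets that need not be binary, and we have not tested CoreHel experimentally. It remains to characterize the scores that reward diversity on restricted families of points, such as those arising from logistic models.

## References

[1] W. Tan, L. Du, and W. Buntine, "Bayesian estimate of mean proper scores for diversity-enhanced active learning," arXiv:2312.10116, 2023.

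[2] O. Sener and S. Savarese, "Active learning for convolutional neural networks: A core-set approach," *ICLR*, 2018.

[3] J. T. Ash, C. Zhang, A. Krishnamurthy, J. Langford, and A. Agarwal, "Deep batch active learning by diverse, uncertain gradient lower bounds," *ICLR*, 2020.

[4] F. Zhdanov, "Diverse mini-batch active learning," arXiv:1901.05954, 2019.

[5] N. Roy and A. McCallum, "Toward optimal active learning through sampling estimation of error reduction," *ICML*, 2001.

[6] G. Zhao, E. Dougherty, B.-J. Yoon, F. Alexander, and X. Qian, "Uncertainty-aware active learning for optimal Bayesian classifier," *ICLR*, 2021.

[7] N. Houlsby, F. Huszár, Z. Ghahramani, and M. Lengyel, "Bayesian active learning for classification and preference learning," arXiv:1112.5745, 2011.

[8] A. Kirsch, J. van Amersfoort, and Y. Gal, "BatchBALD: Efficient and diverse batch acquisition for deep Bayesian active learning," *NeurIPS*, 2019.

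[9] F. Bickford Smith et al., "Prediction-oriented Bayesian active learning," *AISTATS*, 2023.

[10] Z. Huang, F. Bickford Smith, and T. Rainforth, "Loss-driven Bayesian active learning," arXiv:2604.11995, 2026.

[11] S. Mussmann et al., "Active learning with expected error reduction," arXiv:2211.09283, 2022.

[12] S. Mussmann, "The approximation ratio for the risk of myopic Bayesian active learning for linear regression," arXiv:2607.06642, 2026.

[13] A. Krause and C. Guestrin, "Near-optimal nonmyopic value of information in graphical models," *UAI*, 2005.

[14] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Math. Program.*, vol. 14, 1978.

[15] Y. Chen and B. Waggoner, "Informational substitutes," *FOCS*, 2016; arXiv:1703.08636.

[16] R. Radner and J. E. Stiglitz, "A nonconcavity in the value of information," in *Bayesian Models in Economic Theory*, 1984.

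[17] A. Kireeva and J.-C. Mourrat, "Breakdown of a concavity property of mutual information for non-Gaussian channels," arXiv:2304.05129, 2023.

[18] A. Gorle and T. Weissman, "Information, estimation, and prediction for discrete memoryless channels via Poissonization," arXiv:2610.27737, 2026.

[19] E. Torgersen, *Comparison of Statistical Experiments*. Cambridge Univ. Press, 1991.

[20] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, vol. 89, 2021.

[21] D. V. Widder, "Necessary and sufficient conditions for the representation of a function by a doubly infinite Laplace integral," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[22] A. Devinatz, "The representation of functions as Laplace–Stieltjes integrals," *Duke Math. J.*, vol. 22, 1955.

[23] C. Berg, J. P. R. Christensen, and P. Ressel, *Harmonic Analysis on Semigroups*. Springer, 1984.

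[24] T. Gneiting and A. E. Raftery, "Strictly proper scoring rules, prediction, and estimation," *J. Amer. Statist. Assoc.*, vol. 102, 2007.

[25] M. Kearns and Y. Mansour, "On the boosting ability of top-down decision tree learning algorithms," *J. Comput. Syst. Sci.*, vol. 58, 1999.

[26] T. Kailath, "The divergence and Bhattacharyya distance measures in signal selection," *IEEE Trans. Commun. Technol.*, vol. 15, 1967.

[27] D. Golovin, A. Krause, and D. Ray, "Near-optimal Bayesian active learning with noisy observations," *NeurIPS*, 2010.

[28] V. V. Fedorov, *Theory of Optimal Experiments*. Academic Press, 1972.

[29] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoret. Comput. Sci.*, vol. 237, 2000.

[30] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[31] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.
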